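\documentclass[11pt,a4paper,fleqn]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\OO}{\mathcal{O}(\XX)}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\de}{\mathrm{\,d}}

\begin{document}

\title{\bf Sharp stability of the ordinal sum characterization \\ of complete separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fuchs and Limbach showed that a response $Y$ is completely separated relative to a predictor vector $\XX$ exactly when the Markov product, taken on the rank scale, is an ordinal sum of product blocks whose lengths are the point masses of $\XX$.
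This describes the single value $\Lambda=1$ of the coefficient of separation.
We strengthen their theorem to two-sided inequalities that hold for every value of $\Lambda$ and need no continuity assumption.
Let $\alpha$ be the probability that two independent copies of $\XX$ differ, and let $\delta=\alpha(1-\Lambda)$.
The uniform distance from the Markov product to these ordinal sums lies between $\delta/8$ and $\sqrt{\delta/2}$, with optimal constants and exponents.
For predictors without atoms the optimal upper bound is $\sqrt{\delta/(4+2\pi)}$.
The Wasserstein distance lies between $\delta/4$ and $\delta$.
For continuous responses we also determine all possible pairs $(\Lambda,\xi/\alpha)$, where $\xi$ is Chatterjee's coefficient. In particular, complete separation is then equivalent to $\xi=\alpha$.
\end{abstract}

\noindent{\it Keywords:} complete separation, directed dependence, Markov product, ordinal sum, stability

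\section{Introduction}

The meaning of a measure of directed dependence is usually explained through the distributions at which it is extremal.
To interpret any other value, one needs to know how far from these distributions it allows a model to be.
We answer this question for complete separation.
Throughout, the response $Y$ and the predictor vector $\XX=(X_1,\dots,X_p)$ are non-degenerate, an asterisk marks an independent copy, and
\[
  q(\xx):=\PP(\XX=\xx),\qquad M:=\{\zz\in\R^p: q(\zz)>0\},\qquad
  \alpha:=\PP(\XX\ne\XX^\ast)=1-\sum_{\zz\in M}q(\zz)^2 .
\]
Two measures are involved:
\begin{enumerate}
\item
The \emph{coefficient of separation} of Fuchs, Limbach and Langthaler \cite{FLL} is built from the relative effects
\[
  \psi=\psi(\XX,\XX^\ast):=\PP(Y<Y^\ast\,|\,\XX,\XX^\ast)+\tfrac12\,\PP(Y=Y^\ast\,|\,\XX,\XX^\ast)
\]
and equals $\Lambda=\Lambda(Y|\XX):=\alpha^{-1}\,\E\big((2\psi-1)^2\big)\in[0,1]$.
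The response is \emph{completely separated} relative to $\XX$ if $\psi\in\{0,1\}$ almost surely on $\{\XX\neq\XX^\ast\}$, that is, if $\Lambda=1$.
We call
\[
  \delta:=\alpha\,(1-\Lambda)
\]
the \emph{separation deficit}.

\item
The coefficient of Azadkia and Chatterjee \cite{AC} is
\[
  \xi(Y|\XX):=\frac{\int\Var(\PP(Y\ge y\,|\,\XX))\de\PP^Y(y)}{\int\Var(\mathbf 1_{\{Y\ge y\}})\de\PP^Y(y)}\in[0,1].
\]
Its value is $0$ exactly under independence and $1$ exactly when $Y$ is almost surely a function of $\XX$.
\end{enumerate}

Both can be expressed through the \emph{Markov product} $(Y,Y')$, where $Y$ and $Y'$ are conditionally independent and identically distributed given $\XX$; see \cite{Fuchs,FL}.
To include ties we use the distributional transform \cite{Rue}. With independent $V,V'\sim\mathcal U[0,1]$, independent of $(\XX,Y,Y')$, let
\[
  U:=(1-V)F_Y(Y-)+VF_Y(Y),\qquad U':=(1-V')F_Y(Y'-)+V'F_Y(Y').
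\]
These variables are uniform on $[0,1]$, and $(U,U')$ is the Markov product of $(\XX,U)$.
Its distribution function $C$ is a copula that depends only on the law of $(Y,Y')$.
For continuous $F_Y$ we simply have $U=F_Y(Y)$.

Let $\lambda$ be Lebesgue measure, and let $\OO$ be the set of all copulas
\begin{align}\label{Def:O}
  O(u,v)=\sum_{\zz\in M}\frac{\lambda([0,u]\cap I_\zz)\,\lambda([0,v]\cap I_\zz)}{q(\zz)}
  +\lambda\Big([0,\min\{u,v\}]\setminus\bigcup_{\zz\in M}I_\zz\Big),
\end{align}
where the \emph{blocks} $I_\zz=(a_\zz,b_\zz]\subseteq[0,1]$ are pairwise disjoint and have length $q(\zz)$.
These are ordinal sums of the independence copula.
If $M=\emptyset$, the only member is $C^+(u,v):=\min\{u,v\}$.
The main result of Fuchs and Limbach \cite[Theorem 3.2]{FL} can be written as
\begin{align}\label{Eq:FL}
  \delta=0\quad\Longleftrightarrow\quad C\in\OO ;
\end{align}
Remark \ref{Rem:FL} gives the translation.
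Our main result, Theorem \ref{Thm:Unif}, replaces \eqref{Eq:FL} by a sharp two-sided estimate and exhibits an ordinal sum that satisfies the upper bound.
Table \ref{Overview} lists it together with its companions.

\begin{table}[ht]
\centering
\caption{Distance from complete separation in terms of the deficit $\delta=\alpha(1-\Lambda)$.}\label{Overview}
\smallskip\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|l|l|}
\hline
Quantity & Lower bound & Upper bound & Shown optimal & Reference\\
\hline\hline
Uniform distance from $C$ to $\OO$ & $\delta/8$ & $\sqrt{\delta/2}$ & both & Theorem \ref{Thm:Unif}\\ \hline
The same, for $\XX$ without atoms & $\delta/8$ & $\sqrt{\delta/(4+2\pi)}$ & both & Theorem \ref{Thm:Atomless}\\ \hline
Wasserstein distance from $C$ to $\OO$ & $\delta/4$ & $\delta$ & lower & Theorem \ref{Thm:Lin}\\ \hline
Cost of making $U$ completely separated & $\delta/8$ & $\delta/2$ & both & Theorem \ref{Thm:Lin}\\ \hline
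$\alpha-\xi(U|\XX)$ & $3\delta/4$ & $3\delta/2$ & both & Corollary \ref{Cor:Xi}\\ \hline
\end{tabular}
\end{table}

The closest quantitative results we know of apply when $\XX$ has no atoms. In that case $\Lambda$ is Kendall's tau $\tau(C)$ and $\xi(U|\XX)$ is Spearman's footrule $\phi(C)$ \cite{Fuchs,FLL}, and every copula satisfies
\begin{align}\label{Eq:Known}
  \|C-C^+\|_\infty\le\sqrt{\frac{1-\tau(C)}{4}}
  \qquad\text{and}\qquad
  \frac{3\tau(C)-1}{2}\le\phi(C)\le\frac{1+3\tau(C)}{4}.
\end{align}
The first bound follows from Nelsen et al.\ \cite{NQRU}, and the second is due to Kokol Bukov\v{s}ek and Stopar \cite{KS}.
For Markov products we improve the first bound and the lower bound on $\phi$.
When $\XX$ has atoms, \eqref{Eq:Known} does not detect complete separation: the target $\tau(C)=\alpha$ is no longer an extreme value of Kendall's tau, and the blocks have to be located.
Recent work on Markov products treats their diagonal sections \cite{DKS}, their concentration near the diagonal \cite{Limbach}, and comparisons of $\xi$ with correlation ratios \cite{AR26,FW}.
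We are not aware of an earlier quantitative form of \eqref{Eq:FL} for general predictors.

\section{Ordinal sums generated by orderings of the predictor}\label{Sec:Order}

Write $\gamma(t):=t(1-t)$ and $\E(Z;A):=\E(Z\mathbf 1_A)$, and let $K_\xx(u):=\PP(U\le u\,|\,\XX=\xx)$ be a regular conditional distribution function.
For $\zz\in M$ the function $K_\zz$ is continuous, since $U$ has no atoms.
Since $\PP(U=U^\ast)=0$, the functions $K_\XX$ and $K_{\XX^\ast}$ almost surely have no common jump.

The first lemma collects representations of the deficit.
The identity $\tau(C)=\alpha\Lambda$ is the concordance representation in \cite[Theorem 2.14]{FLL}, combined with the standard treatment of ties in \cite{Nes}.

\begin{lemma}[Representing the deficit]\label{Lem:Rep}
We have $\psi=\PP(U<U^\ast\,|\,\XX,\XX^\ast)$ almost surely, $\tau(C)=\alpha\Lambda$, and
\begin{align}\label{Eq:Def1}
  \delta=4\,\E\big(\gamma(\psi);\XX\ne\XX^\ast\big).
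\end{align}
Every $O\in\OO$ has $\tau(O)=\alpha$, and every copula $O$ with $\tau(O)=\alpha$ satisfies
\begin{align}\label{Eq:Def2}
  \delta=4\int(O-C)\de(O+C)=4\int(O+C)\de(O-C).
\end{align}
\end{lemma}
\begin{proof}
Up to null sets, $Y<Y^\ast$ implies $U<U^\ast$, and $Y>Y^\ast$ implies $U>U^\ast$.
On $\{Y=Y^\ast\}$ the common value is almost surely an atom of $Y$, so there $U<U^\ast$ means $V<V^\ast$.
This gives the formula for $\psi$.
By conditional independence,
$\tau(C)=\E\big(\mathrm{sgn}(U^\ast-U)\,\mathrm{sgn}(U'^\ast-U')\big)=\E\big((2\psi-1)^2\big)=\alpha\Lambda$.
Equation \eqref{Eq:Def1} holds because $(2\psi-1)^2=1-4\gamma(\psi)$ and $\psi=1/2$ on $\{\XX=\XX^\ast\}$.

Two independent points drawn from $O\in\OO$ are almost surely concordant unless they lie in the same square $I_\zz^2$, where concordance and discordance are equally likely. Hence $\tau(O)=\alpha$.
Finally, \eqref{Eq:Def2} follows from $\delta=\tau(O)-\tau(C)$ and the identities $\tau(C)=4\int C\de C-1$ and $\int C\de O=\int O\de C$, valid for all copulas \cite[Section 5.1]{Nelsen}.
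\end{proof}

Next we rearrange $U$ into a completely separated response.
A Borel function $h:\R^p\to\R$ induces a strict total order on $\R^p$: put $\xx\prec\xx^\ast$ if $(h(\xx),\xx)$ precedes $(h(\xx^\ast),\xx^\ast)$ lexicographically.
Define
\[
  a(\xx):=\PP(\XX\prec\xx),\qquad b(\xx):=a(\xx)+q(\xx),\qquad T_h:=a(\XX)+q(\XX)K_\XX(U).
\]
Given $\XX=\xx$, the variable $T_h$ is uniform on $[a(\xx),b(\xx)]$, which is a single point if $\xx\notin M$.
Let $G_\xx$ be the distribution function of this law.
Note that
\begin{align}\label{Eq:ab}
  \xx\prec\xx^\ast\quad\Longrightarrow\quad b(\xx)\le a(\xx^\ast).
\end{align}
Part (iii) below is a population version of an inequality of Diaconis and Graham \cite{DG}.

\begin{lemma}[Separating rearrangement]\label{Lem:Rearr}
For every Borel function $h$:
\begin{enumerate}[(i)]
\item $T_h$ is uniform on $[0,1]$ and completely separated relative to $\XX$.
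\item The distribution function $O_h(u,v):=\E(G_\XX(u)G_\XX(v))$ of its Markov product belongs to $\OO$.
\item $\E|U-T_h|\le2\,\E(1-\psi;\XX\prec\XX^\ast)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Order the pairs $(\xx,u)$ first by $\prec$ and then by $u$, and let $A$ be the event that $(\XX^\ast,U^\ast)$ precedes $(\XX,U)$.
Then $T_h=\PP(A\,|\,\XX,U)$.
So $\E(T_h^k)$ is the probability that a specified one of $k+1$ independent copies of $(\XX,U)$ comes last.
The copies are almost surely distinct, hence $\E(T_h^k)=1/(k+1)$ for all $k$, and $T_h$ is uniform.
By \eqref{Eq:ab}, $\XX\prec\XX^\ast$ implies $T_h\le T_h^\ast$, and equality has probability zero. This proves (i).

The intervals $(a(\zz),b(\zz)]$, $\zz\in M$, are disjoint by \eqref{Eq:ab}, and the atoms of $\XX$ contribute the sum in \eqref{Def:O} to $O_h$.
The remaining mass lies on the diagonal. Since the margins are uniform, it is given by the second term in \eqref{Def:O}. This proves (ii).

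Finally, $U=\PP(U^\ast<U\,|\,\XX,U)$, so $\E|U-T_h|$ is at most the probability of the symmetric difference of $A$ and $\{U^\ast<U\}$.
This probability is $\PP(\XX\prec\XX^\ast,U>U^\ast)+\PP(\XX^\ast\prec\XX,U^\ast>U)$, which gives (iii).
\end{proof}

\section{Uniform distance from complete separation}\label{Sec:Unif}

Our main theorem says that $C$ is uniformly close to $\OO$ if and only if the deficit is small.
A suitable ordinal sum is obtained by arranging the values of $\XX$ according to the conditional medians $\mathrm{med}(\xx):=\inf\{u:K_\xx(u)\ge1/2\}$.
Sorting by medians is a familiar device in rank aggregation; see \cite{DKNS}.

\begin{theorem}[Quantifying complete separation]\label{Thm:Unif}
For every random vector $(\XX,Y)$,
\[
  \frac{\alpha(1-\Lambda)}{8}\;\le\;\inf_{O\in\OO}\|C-O\|_\infty\;\le\;\|C-O_{\mathrm{med}}\|_\infty\;\le\;\sqrt{\frac{\alpha(1-\Lambda)}{2}}\,.
\]
For each of the two outer bounds there are distributions with $\delta\downarrow0$ along which its ratio to the infimum tends to $1$.
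\end{theorem}
\begin{proof}
By \eqref{Eq:Def2}, $\delta\le8\|C-O\|_\infty$ for all $O\in\OO$, and $O_{\mathrm{med}}\in\OO$ by Lemma \ref{Lem:Rearr}.
Sharpness is shown in Examples \ref{Ex:Swap} and \ref{Ex:Shift}.
We prove the last inequality in three steps, with $\prec$ and $G_\xx$ induced by $h=\mathrm{med}$.

\smallskip
\emph{Step 1.} We show that, for all $w\in[0,1]$,
\begin{align}\label{Eq:Key}
  \sigma(w):=\E\,\gamma\big(|G_\XX(w)-K_\XX(w)|\big)\le\sqrt{\delta/2}\,.
\end{align}
Let $A:=(G_\XX(w)-K_\XX(w))_+$ and $B:=(K_{\XX^\ast}(w)-G_{\XX^\ast}(w))_+$.
These variables are independent. They have the same mean $e$, because $\E G_\XX(w)=w=\E K_\XX(w)$. Moreover,
\begin{align}\label{Eq:sigma}
  \sigma(w)=\E\gamma(A)+\E\gamma(B)\le2e .
\end{align}
On $\{AB>0\}$ we have $\XX\ne\XX^\ast$, $G_\XX(w)>0$ and $G_{\XX^\ast}(w)<1$.
Thus $a(\XX)\le w<b(\XX^\ast)$, and \eqref{Eq:ab} forces $\XX\prec\XX^\ast$.
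In particular $\mathrm{med}(\XX)\le\mathrm{med}(\XX^\ast)$. Since $U\ne U^\ast$ almost surely, on this event
\begin{align*}
  \psi&\ge\PP\big(U\le\mathrm{med}(\XX),\,U^\ast\ge\mathrm{med}(\XX^\ast)\,\big|\,\XX,\XX^\ast\big)\ge\tfrac14,\\
  1-\psi&\ge(1-K_\XX(w))\,K_{\XX^\ast}(w)\ge AB .
\end{align*}
So $1-\psi\in[r^2,3/4]$ with $r:=\sqrt{AB}$.
We use the concavity of $\gamma$, the bound $r^2(1-r)\le4/27<3/16$, and $r\le(A+B)/2$ to obtain
\[
  \gamma(\psi)=\gamma(1-\psi)\ge\min\big\{r^2(1-r^2),\tfrac3{16}\big\}\ge r^2(1-r)\ge\frac{\gamma(A)\,B+A\,\gamma(B)}{2}.
\]
The last expression vanishes outside $\{AB>0\}$.
By \eqref{Eq:Def1}, symmetry and \eqref{Eq:sigma},
\[
  \frac\delta8=\E\big(\gamma(\psi);\XX\prec\XX^\ast\big)\ge\frac{e\,\sigma(w)}{2}\ge\frac{\sigma(w)^2}{4},
\]
which is \eqref{Eq:Key}.

\smallskip
\emph{Step 2.} For non-negative numbers with $s_1+s_2\le1$ and $t_1+t_2\le1$ we claim that
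\begin{align}\label{Eq:Elem}
  |s_1s_2-t_1t_2|\le\max\big\{\gamma(|s_1-t_1|),\,\gamma(|s_2-t_2|)\big\}.
\end{align}
Put $d_i:=(s_i-t_i)_+$, and number the indices so that $d_1\ge d_2$.
Since $t_i\ge s_i-d_i\ge0$,
\[
  s_1s_2-t_1t_2\le d_1s_2+d_2(s_1-d_1)\le d_1(s_1+s_2-d_1)\le\gamma(d_1).
\]
Here $d_1$ is either $0$ or $|s_1-t_1|$. Exchanging the roles of $s$ and $t$ completes the proof of \eqref{Eq:Elem}.

\smallskip
\emph{Step 3.} Both copulas are symmetric, so let $u\le v$. Then
\[
  O_{\mathrm{med}}(u,v)-C(u,v)=\E\Delta(\XX),\qquad
  \Delta(\xx):=K_\xx(u)(1-K_\xx(v))-G_\xx(u)(1-G_\xx(v)).
\]
In view of \eqref{Eq:Key}, it suffices to find one $w\in[u,v]$ such that
\begin{align}\label{Eq:Point}
  |\Delta(\xx)|\le\gamma\big(|G_\xx(w)-K_\xx(w)|\big)
\end{align}
for all $\xx$.
If $w\in[u,v]$ and $w\notin(a(\xx),b(\xx))$, then $G_\xx(w)\in\{0,1\}$.
The second product in $\Delta(\xx)$ then vanishes and the first is at most $\gamma(K_\xx(w))$, so \eqref{Eq:Point} holds for this $\xx$.
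Hence we are done if some $w\in[u,v]$ lies in none of the disjoint open intervals $(a(\zz),b(\zz))$, $\zz\in M$.
Otherwise the connected set $[u,v]$ lies in one of them, say the one belonging to $\zz$.
Then \eqref{Eq:Point} holds for all $\xx\ne\zz$, both with $w=u$ and with $w=v$.
By \eqref{Eq:Elem}, one of these two choices also works for $\xx=\zz$.
\end{proof}

\begin{remark}[The case $\delta=0$]\label{Rem:FL}
Theorem \ref{Thm:Unif} implies \eqref{Eq:FL}.
In \cite[Theorem 3.2]{FL} the condition is stated without randomization: $(F_Y(Y),F_Y(Y'))$ has a law of the form \eqref{Def:O}, except that the square $I_\zz^2$ may carry any product measure of mass $q(\zz)$.
To see that this is equivalent to $C\in\OO$, note that either condition puts each jump interval $J=(F_Y(y-),F_Y(y)]\neq\emptyset$ inside one block.
If $C\in\OO$, this is because $\PP(Y=Y'=y)\ge\PP(Y=y)^2>0$, so that the law of $(U,U')$ dominates a positive multiple of Lebesgue measure on $J^2$.
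Under the condition of \cite{FL}, the atom $F_Y(y)$ lies in some block $(a_\zz,b_\zz]$, and
$F_Y(y-)=\PP(F_Y(Y)<F_Y(y))\ge\PP(F_Y(Y)\le a_\zz)=a_\zz$.
Passing between $(F_Y(Y),F_Y(Y'))$ and $(U,U')$ therefore almost surely moves each coordinate only within its block, and it preserves independence there. As $U$ and $U'$ are uniform, the equivalence follows.
\end{remark}

The two exponents in Theorem \ref{Thm:Unif} belong to two ways of losing separation: an overlap at one location, and a rare perturbation at all locations.

\begin{example}[A local overlap makes the upper bound sharp]\label{Ex:Swap}
Let $0<\varepsilon<1/2$ and $Y\sim\mathcal U[0,1]$. Put $X=0$ if $Y\in[0,\frac12-\varepsilon]\cup[\frac12,\frac12+\varepsilon]$, and $X=1$ otherwise.
Both values have probability $1/2$, so $\mathcal O(X)$ has a single element $O$, and $O(\frac12,\frac12)=\frac12$.
Since $\psi(1,0)=4\varepsilon^2$, we have $\delta=2\gamma(4\varepsilon^2)$. Hence
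\[
  \|C-O\|_\infty\ge\tfrac12-C(\tfrac12,\tfrac12)=\E\gamma\big(K_X(\tfrac12)\big)=\gamma(2\varepsilon)
  =\sqrt{\frac{1-2\varepsilon}{1+2\varepsilon}}\;\sqrt{\frac\delta2}\,.
\]
Now let $\varepsilon\downarrow0$.
\end{example}

When $\XX$ has no atoms, the distance is determined by the diagonal. Indeed, $0\le u-C(u,v)\le u-C(u,u)$ for $u\le v$, so
\begin{align}\label{Eq:Diag}
  \|C-C^+\|_\infty=\max_u\big(u-C(u,u)\big)=\max_u\E\gamma(K_\XX(u)).
\end{align}

\begin{example}[A rare shift makes the lower bound sharp]\label{Ex:Shift}
Let $0<\varepsilon<1/2$, $X\sim\mathcal U[0,1]$ and $Y=U=(X+\varepsilon Z)\bmod1$, where $Z$ is Bernoulli with parameter $\varepsilon$ and independent of $X$. Then
\[
  u-C(u,u)=2\gamma(\varepsilon)\min\{u,1-u,\varepsilon\},\qquad\text{so}\qquad m:=\|C-C^+\|_\infty=2\varepsilon\gamma(\varepsilon).
\]
The two copies of $Z$ in the Markov product agree with probability $1-2\gamma(\varepsilon)$. As a measure, $C$ therefore dominates $(1-2\gamma(\varepsilon))\,C^+$.
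Since the function $C^+-C$ is non-negative, \eqref{Eq:Def2} gives
\[
  8m\ge\delta\ge8(1-\gamma(\varepsilon))\int_0^1\big(u-C(u,u)\big)\de u\ge8(1-\gamma(\varepsilon))(1-2\varepsilon)\,m .
\]
Thus $\delta/(8m)\to1$ as $\varepsilon\downarrow0$.
\end{example}

The predictor in Example \ref{Ex:Swap} is discrete.
Without atoms the upper bound can be lowered, and the resulting bound is attained on a whole interval of values of $\Lambda$.
The next theorem is a sharp quantitative form of the equivalence in \cite{FL} between $\Lambda=1$ and $C=C^+$ for continuous predictors. It replaces the constant $4$ in \eqref{Eq:Known} by $4+2\pi$.

\begin{theorem}[Predictors without atoms]\label{Thm:Atomless}
If $M=\emptyset$, then
\[
  \frac{1-\Lambda}{8}\le\|C-C^+\|_\infty\le\sqrt{\frac{1-\Lambda}{4+2\pi}}\,.
\]
The constant $8$ is optimal, and the upper bound is attained for every value $\Lambda\in[\pi/(\pi+2),1]$.
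\end{theorem}
\begin{proof}
The statements on the lower bound are contained in Theorem \ref{Thm:Unif} and Example \ref{Ex:Shift}.
For the upper bound we use \eqref{Eq:Diag}.
Fix $u$, put $S:=K_\XX(u)$, and assume $m:=\E\gamma(S)>0$.
We have $\psi\ge S(1-S^\ast)$ and $1-\psi\ge S^\ast(1-S)$.
The smaller of these two products is $N:=\min\{S,S^\ast\}(1-\max\{S,S^\ast\})$.
So $\psi\in[N,1-N]$, and \eqref{Eq:Def1} gives
\begin{align}\label{Eq:N}
  1-\Lambda\ge4\,\E\gamma(N).
\end{align}
Now $N=0$ unless $S,S^\ast\in(0,1)$, and for $0<s\le t<1$,
\[
  \frac{\gamma(s(1-t))}{\gamma(s)\gamma(t)}=\frac1t+\frac{s}{1-s}=1+\int_t^1\frac{\de r}{r^2}+\int_0^s\frac{\de r}{(1-r)^2}.
\]
Let $H$ be the distribution function of the probability measure $\gamma(t)\de\PP^S(t)/m$.
Tonelli's theorem and the Cauchy--Schwarz inequality yield
\begin{align}\label{Eq:CS}
  \frac{\E\gamma(N)}{m^2}=1+\int_0^1\left(\frac{H(r)^2}{r^2}+\frac{(1-H(r))^2}{(1-r)^2}\right)\de r
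  \ge1+\int_0^1\frac{\de r}{r^2+(1-r)^2}=1+\frac\pi2 .
\end{align}
Hence $1-\Lambda\ge(4+2\pi)m^2$, as claimed.

Equality holds in \eqref{Eq:CS} for $H_0(r):=r^2/(r^2+(1-r)^2)$. The function
\[
  f(x):=\frac{H_0'(x)}{(\pi+2)\gamma(x)}=\frac{2}{(\pi+2)\,(x^2+(1-x)^2)^2}
\]
is a probability density on $(0,1)$.
For $\theta\in(0,1]$ let $X$ have density $\theta f$ on $(0,1)$ and density $1-\theta$ on $(1,2)$.
Given $X=x<1$, let $Y=-x$ with probability $x$ and $Y=1-x$ otherwise. Given $X=x>1$, let $Y=x$.
Then $F_Y$ is continuous, and for $u=F_Y(0)$ we get $S=X\mathbf 1_{\{X<1\}}$, $m=\theta/(\pi+2)$ and $H=H_0$.
For $x<x^\ast$ we have $\psi(x,x^\ast)=x(1-x^\ast)$ if $x^\ast<1$, and $\psi(x,x^\ast)=1$ if $x^\ast>1$.
So equality also holds in \eqref{Eq:N}, and the upper bound is attained with $1-\Lambda=2\theta^2/(\pi+2)$.
For $\Lambda=1$ take $Y=X\sim\mathcal U[0,1]$.
\end{proof}

\section{Transport distance from complete separation}\label{Sec:Lin}

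By the two examples above, the uniform distance is not comparable to any single power of $\delta$.
Transport distances, on the other hand, are comparable to $\delta$ itself.
Let $W(C,O)$ be the Wasserstein distance, that is, the infimum of $\E(|U_1-U_2|+|V_1-V_2|)$ over all couplings of $(U_1,V_1)\sim C$ and $(U_2,V_2)\sim O$.
We also consider the cost of making the response completely separated,
\[
  d:=\inf\big\{\E|U-T|\,:\,T\sim\mathcal U[0,1]\text{ is completely separated relative to }\XX\big\},
\]
where $T$ may be defined on an extension of the probability space.
The upper bounds below adapt the rank aggregation rule that picks one input ranking at random; see \cite{ACN}.

\begin{theorem}[Linear stability]\label{Thm:Lin}
For every random vector $(\XX,Y)$,
\[
  \frac\delta8\le d\le\frac\delta2
  \qquad\text{and}\qquad
  \frac\delta4\le\inf_{O\in\OO}W(C,O)\le\delta .
\]
The constants $1/8$, $1/2$ and $1/4$ are optimal.
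\end{theorem}
\begin{proof}
Let $O$ be a copula with $\tau(O)=\alpha$.
Copulas are non-decreasing and $1$-Lipschitz in each argument, so $f(u,v):=O(u,v)+C(u,v)-u-v$ is $1$-Lipschitz in each argument.
As $O$ and $C$ have the same margins, \eqref{Eq:Def2} gives
\begin{align}\label{Eq:W1}
  \delta=4\int f\de(O-C)\le4\,W(C,O).
\end{align}
For $T$ as in the definition of $d$, take a conditionally independent copy $(U',T')$ of $(U,T)$ given $\XX$.
The copula $O$ of $(T,T')$ has $\tau(O)=\alpha\Lambda(T|\XX)=\alpha$, and
\begin{align}\label{Eq:W2}
  W(C,O)\le2\,\E|U-T| .
\end{align}
Both lower bounds follow.
By \eqref{Eq:W2} and Lemma \ref{Lem:Rearr}, both upper bounds follow once we show
\begin{align}\label{Eq:Pick}
  \inf_h\E(1-\psi;\XX\prec\XX^\ast)\le\delta/4 .
\end{align}
Partition $\R^p$ into half-open cubes $Q_1,Q_2,\dots$ of side $2^{-n}$.
Let $\omega_1,\omega_2,\dots$ be independent uniform variables on a separate probability space, and put $h_\omega(\xx):=K_\xx^{-1}(\omega_j)$ for $\xx\in Q_j$, where $K_\xx^{-1}$ is the quantile function.
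This is jointly measurable in $(\omega,\xx)$.
If $\xx$ and $\xx^\ast$ lie in different cubes, then $h_\omega(\xx)$ and $h_\omega(\xx^\ast)$ are independent with distribution functions $K_\xx$ and $K_{\xx^\ast}$.
For almost all such pairs, $\xx\prec\xx^\ast$ therefore has probability $\psi(\xx,\xx^\ast)$.
By Fubini's theorem, the average over $\omega$ of $\E(1-\psi;\XX\prec\XX^\ast)$ is at most
\[
  \E\big(\gamma(\psi);\XX\ne\XX^\ast\big)+\PP\big(0<\|\XX-\XX^\ast\|_\infty\le2^{-n}\big).
\]
The first term is $\delta/4$ and the second tends to $0$ as $n\to\infty$. This proves \eqref{Eq:Pick}.

In Example \ref{Ex:Shift} the choice $T=X$ gives $\E|U-T|=2\varepsilon\gamma(\varepsilon)=m$.
Hence $d\le m$ and $W(C,C^+)\le2m$, while $\delta/m\to8$. So $1/8$ and $1/4$ are optimal.
Finally, let $X$ take two equally likely values and be independent of $Y$, so that $\delta=1/2$.
Every admissible $T$ has conditional means $1/4$ and $3/4$ in some order, whereas $\E(U|X)=1/2$.
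Hence $d\ge1/4=\delta/2$.
\end{proof}

\section{Complete separation and Chatterjee's coefficient}\label{Sec:Xi}

Condition \eqref{Eq:FL} involves the whole copula $C$ and all point masses of $\XX$.
We now show that one number from each is enough, namely $\xi(U|\XX)=6\int_0^1C(u,u)\de u-2$ and $\alpha$.
Note that $\xi(U|\XX)=\xi(Y|\XX)$ if $F_Y$ is continuous.
Define
\[
  g(l):=3\sqrt l-2+2\big(1-\sqrt l\,\big)^{3/2},\qquad l\in[0,1].
\]
Then $g(0)=0$ and $g(1)=1$. The derivative $g'(l)=\frac32\big(1+(1-\sqrt l\,)^{1/2}\big)^{-1}$ increases from $3/4$ to $3/2$, so $g$ is strictly convex.

The proof below writes $\xi$ as an average of two-sample Cram\'er--von Mises distances and evaluates these along ordinal dominance curves \cite{Bamber}.
The minimizer is a truncated linear function, as in the extremal problem for $\xi$ and Spearman's rho solved in \cite{AR25}.

\begin{theorem}[Exact region]\label{Thm:Region}
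For every random vector $(\XX,Y)$,
\begin{align}\label{Eq:Region}
  g(\Lambda)\le\frac{\xi(U|\XX)}{\alpha}\le\frac{1+3\Lambda}{4}.
\end{align}
Conversely, every $(l,k)$ with $0\le l\le1$ and $g(l)\le k\le(1+3l)/4$ equals $(\Lambda,\xi(Y|X)/\alpha)$ for some two-valued $X$ and some $Y$ with continuous distribution function.
\end{theorem}
\begin{proof}
For distribution functions $F$ and $G$ without a common jump, put
\[
  \kappa(F,G):=1-3\int\gamma(F)\de G-3\int\gamma(G)\de F .
\]
If $F$ is continuous, then $\kappa(F,F)=0$.
Since $\Var(K_\XX(u))=\gamma(u)-\E\gamma(K_\XX(u))$, and since the mixture of the laws $K_{\XX^\ast}$ is uniform,
\begin{align}\label{Eq:Pair}
  \xi(U|\XX)=1-6\int_0^1\E\gamma(K_\XX(u))\de u=\E\big(\kappa(K_\XX,K_{\XX^\ast});\XX\ne\XX^\ast\big).
\end{align}
Thus $\xi(U|\XX)/\alpha$ and $\Lambda$ are the conditional means, given $\XX\ne\XX^\ast$, of $\kappa(K_\XX,K_{\XX^\ast})$ and of $(2\psi-1)^2$, where $\psi=\int K_\XX\de K_{\XX^\ast}$.
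By Jensen's inequality, \eqref{Eq:Region} reduces to the two-sample statement
\begin{align}\label{Eq:Two}
  g(l)\le\kappa(F,G)\le\frac{1+3l}{4},\qquad\text{where } \mu:=\int F\de G,\quad l:=(2\mu-1)^2 .
\end{align}

The function $R:=F\circ G^{-1}$ is non-decreasing on $(0,1)$, takes values in $[0,1]$, and has integral $\mu$.
For independent $Z_0\sim F$ and $Z_1,Z_2\sim G$, the absence of common jumps gives
\begin{align}\label{Eq:ODC}
  \int\gamma(G)\de F=\PP(Z_1<Z_0\le Z_2)=\iint_{s<t}(R(t)-R(s))\de s\de t=\int_0^1(2t-1)R(t)\de t .
\end{align}
Together with $\int\gamma(F)\de G=\int_0^1\gamma(R(t))\de t$ this shows that
\[
  \kappa(F,G)=3\int_0^1(R(t)-t)^2\de t .
\]

For the upper bound, regard $t$ as a uniform variable. Since $0\le R(t)-R(s)\le1$ for $s<t$, \eqref{Eq:ODC} implies
$\Var(R)=\iint_{s<t}(R(t)-R(s))^2\de s\de t\le2\,\mathrm{Cov}(R,t)$.
Hence $\Var(R-t)\le1/12$, and $\kappa(F,G)\le1/4+3(\mu-1/2)^2=(1+3l)/4$.

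For the lower bound we may assume $\mu\ge1/2$, replacing $R(t)$ by $1-R(1-t)$ if necessary.
Put $c:=1-(1-\sqrt l\,)^{1/2}$, $D(t):=R(t)-t$ and $D_0(t):=\min\{c,1-t\}$.
Then $\int D_0=c-c^2/2=\mu-1/2=\int D$, and so
\[
  \int D^2-\int D_0^2\ge2\int D_0\,(D-D_0)=2\int(D_0-c)(D-D_0)\ge0 .
\]
The last inequality holds because $D(t)\le1-t=D_0(t)$ wherever $D_0(t)<c$.
Since $3\int D_0^2=3c^2-2c^3=g(l)$, this proves \eqref{Eq:Two}.

For the converse, fix $l$, let $\mu:=(1+\sqrt l\,)/2$, and keep $c$ as above.
Let $X$ be uniform on $\{0,1\}$ and, for $\theta\in[0,1]$,
\[
  \PP^{Y|X=1}=\mathcal U[0,1],\qquad
  \PP^{Y|X=0}=(1-\theta)\,\mathcal U[-c,1-c]+\theta\big(\mu\,\mathcal U[-1,0]+(1-\mu)\,\mathcal U[1,2]\big).
\]
For $F=K_0$ and $G=K_1$ we get $R(t)=(1-\theta)\min\{t+c,1\}+\theta\mu$. Its integral is $\mu$, so $\Lambda=l$ for all $\theta$.
The value $\xi(Y|X)/\alpha=3\int_0^1(R(t)-t)^2\de t$ is continuous in $\theta$. It equals $g(l)$ at $\theta=0$ and $(1+3l)/4$ at $\theta=1$.
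\end{proof}

For $\alpha=1$ the upper bound in \eqref{Eq:Region} is the one in \eqref{Eq:Known}.
The lower bound is strictly stronger than the one in \eqref{Eq:Known} whenever $\Lambda<1$, because $(3l-1)/2$ is the tangent of $g$ at $l=1$.
We do not claim that it is attained by predictors without atoms.

\begin{corollary}[Characterizing complete separation by $\xi$]\label{Cor:Xi}
For every random vector $(\XX,Y)$,
\[
  \tfrac34\,\delta\le\alpha-\xi(U|\XX)\le\tfrac32\,\delta ,
\]
and both constants are optimal.
In particular $\xi(U|\XX)\le\alpha$, and the conditions below are equivalent:
\begin{enumerate}[(a)]
\item $\Lambda(Y|\XX)=1$.
\item $C\in\OO$.
\item $C(u,u)=O(u,u)$ for some $O\in\OO$ and all $u\in[0,1]$.
\item $\xi(U|\XX)=\alpha$.
\end{enumerate}
\end{corollary}
\begin{proof}
The inequalities follow from \eqref{Eq:Region} and $g(l)\ge(3l-1)/2$.
The constants are optimal because both boundary curves are attained and $g'(1)=3/2$.
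The inequalities show that (d) implies (a). Theorem \ref{Thm:Unif} shows that (a) implies (b), and (b) trivially implies (c).
Finally, every $O\in\OO$ satisfies $6\int_0^1(u-O(u,u))\de u=\sum_{\zz\in M}q(\zz)^2=1-\alpha$, so (c) implies (d).
\end{proof}

By Lemma \ref{Lem:Rearr}, every predictor admits a completely separated continuous response.
Hence $\alpha$ is the largest value of Chatterjee's coefficient that a continuous response can have for a given law of $\XX$, and the maximizers are exactly the completely separated responses.

We close with the one constant in Table \ref{Overview} that we have not determined.

\begin{example}[The upper Wasserstein constant]
The function $|u-v|$ is $1$-Lipschitz in each argument, and its integral with respect to any copula $B$ is $2\int_0^1(u-B(u,u))\de u$.
Hence $W(C,O)\ge(\alpha-\xi(U|\XX))/3$ for all $O\in\OO$.
For the two shifted uniform distributions with $\theta=0$ in the proof of Theorem \ref{Thm:Region}, this gives
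\[
  \frac1\delta\,\inf_{O\in\OO}W(C,O)\ge\frac{1-g(l)}{3(1-l)}\longrightarrow\frac12\qquad(l\uparrow1).
\]
The best constant in the upper Wasserstein bound of Theorem \ref{Thm:Lin} therefore lies in $[1/2,1]$.
\end{example}

\begin{thebibliography}{99}\small

\bibitem{ACN} N.~Ailon, M.~Charikar and A.~Newman.
Aggregating inconsistent information: ranking and clustering.
\emph{J. ACM} 55(5), 2008.

\bibitem{AR25} J.~Ansari and M.~Rockel.
The exact region and an inequality between Chatterjee's and Spearman's rank correlations.
Preprint, 2025.

\bibitem{AR26} J.~Ansari and M.~Rockel.
The exact Spearman rho-footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation.
arXiv:2608.20176, 2026.

\bibitem{AC} M.~Azadkia and S.~Chatterjee.
A simple measure of conditional dependence.
\emph{Ann. Statist.} 49:3070--3102, 2021.

\bibitem{Bamber} D.~Bamber.
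The area above the ordinal dominance graph and the area below the receiver operating characteristic graph.
\emph{J. Math. Psych.} 12:387--415, 1975.

\bibitem{DG} P.~Diaconis and R.~L.~Graham.
Spearman's footrule as a measure of disarray.
\emph{J. Roy. Statist. Soc. Ser. B} 39:262--268, 1977.

\bibitem{DKS} R.~Drnov\v{s}ek, D.~Kokol Bukov\v{s}ek and N.~Stopar.
On diagonal sections of Markov products of copulas.
arXiv:2610.13846, 2026.

\bibitem{DKNS} C.~Dwork, R.~Kumar, M.~Naor and D.~Sivakumar.
Rank aggregation methods for the Web.
In \emph{Proc. 10th International Conference on World Wide Web}, 613--622, 2001.

\bibitem{Fuchs} S.~Fuchs.
Quantifying directed dependence via dimension reduction.
\emph{J. Multivariate Anal.} 201:105266, 2024.

\bibitem{FL} S.~Fuchs and C.~Limbach.
A dimension reduction for extreme types of directed dependence.
arXiv:2506.04825, 2025.

\bibitem{FLL} S.~Fuchs, C.~Limbach and P.~B.~Langthaler.
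A new coefficient of separation.
arXiv:2503.20393, 2025.

\bibitem{FW} S.~Fuchs and Y.~Wang.
An MTP$_2$ property for conditional distributions.
arXiv:2607.24394, 2026.

\bibitem{KS} D.~Kokol Bukov\v{s}ek and N.~Stopar.
On the exact regions determined by Kendall's tau and other concordance measures.
\emph{Mediterr. J. Math.} 20:147, 2023.

\bibitem{Limbach} C.~Limbach.
Dependence functions based on Chatterjee's rank correlation.
arXiv:2605.13522, 2026.

\bibitem{Nelsen} R.~B.~Nelsen.
\emph{An Introduction to Copulas}, 2nd edition.
Springer, 2006.

\bibitem{NQRU} R.~B.~Nelsen, J.~J.~Quesada-Molina, J.~A.~Rodr\'iguez-Lallena and M.~\'Ubeda-Flores.
Bounds on bivariate distribution functions with given margins and measures of association.
\emph{Comm. Statist. Theory Methods} 30:1155--1162, 2001.

\bibitem{Nes} J.~Ne\v{s}lehov\'a.
On rank correlation measures for non-continuous random variables.
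\emph{J. Multivariate Anal.} 98:544--567, 2007.

\bibitem{Rue} L.~R\"uschendorf.
On the distributional transform, Sklar's theorem, and the empirical copula process.
\emph{J. Statist. Plann. Inference} 139:3921--3927, 2009.

\end{thebibliography}

\end{document}
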